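\documentclass[12pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\LR}{\mathit{LR}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{On likelihood ratios and exact $p$-values of i.i.d.\ sums under
optional stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
At a fixed sample size, a $p$-value can be put on the scale of likelihood
ratios by a calibration such as $1/(\ln(e/\alpha)\max\{p,\alpha\})$, whose
null expectation is at most~$1$. We determine how much of this survives when
the sample size depends on the data. We consider exact one-sided $p$-values of
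sums of i.i.d.\ real observations with an \emph{arbitrary} distribution,
possibly conditional on i.i.d.\ covariates as in the sign-flip test. At every
stopping time between $m$ and~$M$, the null expectation of the calibrated
$p$-value is at most $8+4\ln\ln(e/\alpha)\ln(M/m)$. For $M=2m$ and small
$\alpha$, the iterated logarithm is the exact order of the worst case. It
follows that for $\delta>0$, each such null hypothesis has a single
alternative (in general not i.i.d.) whose likelihood ratio is at least
$c_\delta\,p^{-1}(\ln(e/p)\ln(en))^{-1-\delta}$ at all sample sizes~$n$
simultaneously. Rejecting as soon as $p\leq\alpha$ is much more vulnerable:
without covariates and for fixed $M/m>1$, its worst-case error probability is
asymptotic to $\alpha\ln(1/\alpha)\ln(M/m)$ as $\alpha\downarrow0$, and the
fair coin is asymptotically a worst case.
\end{abstract}

\medskip\noindent
\textit{Key words and phrases}: $p$-value; likelihood ratio; calibration;
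optional stopping; e-process; relative entropy.

\section{Introduction}
\label{s: intro}

A likelihood ratio against a null hypothesis has expectation at most~1 under
that hypothesis, whatever rule is used to end the experiment. A $p$-value
comes with no such guarantee. An experimenter who recomputes it after every
observation can usually make it as small as desired by waiting long enough.
\cite{robbins1952} raised the problem of bounding this effect when the sample
size is confined to a given range. It has been studied in depth for normal
observations and other regular models; see \cite{armitage1969},
\cite{siegmund1985} and \cite{mattner2007}.

When the sample size is fixed, there is a standard way to pass from one notion
to the other. If $f$ is a nonincreasing probability density on~$(0,1]$, then
$f(p)$ has null expectation at most~1, and is therefore bounded by the
likelihood ratio of some alternative. Such a function is called a
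\emph{calibrator} \citep{vovk1993, sellke2001, vovkwang2021}. This argument
concerns one sample size only. It gives a different alternative for each~$n$,
and says nothing about a calibrated $p$-value that was reached by optional
stopping.

Some words on terminology are in order. By a \emph{hypothesis} we mean any
probability distribution for the whole sequence of observations. Our null
hypotheses make the observations i.i.d., but alternatives need not do so. The
\emph{likelihood ratio} $\LR_n$ is the density of the first $n$ observations
under the alternative with respect to their distribution under the null. A
nonnegative process with null expectation at most~1 at all stopping times is
known as an \emph{e-process}. These are the processes that are dominated by a
sequence of likelihood ratios \citep{ramdas2020}.

Our starting point is the work of \cite{kager2024} on coin tossing. For a
uniformly distributed success probability versus a fair coin, they relate the
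likelihood ratio to the (two-sided) $p$-value by
\begin{equation}
  \label{KM}
  \LR_n \approx \frac{1}{p\,\sqrt{2n\ln(1/p)}}.
\end{equation}
They go on to study an experimenter who tosses until the $p$-value is small,
and they close by asking how much of their analysis extends beyond coins. The
feature of Equation~\eqref{KM} that interests us is that \emph{one}
alternative serves for all~$n$. Thus, for a coin, a simple function of the
ordinary $p$-value and the sample size withstands optional stopping.

In this article we show that this is true for every test based on a sum of
i.i.d.\ observations, with no moment or regularity condition. The main results
are Theorems \ref{thm: upper} and~\ref{thm: lower}. They say that for
$p$-values down to~$\alpha$, the freedom to double the sample size inflates
the natural calibration by a factor of order $\ln\ln(1/\alpha)$ at most, and
that this order is attained. The same freedom inflates the probability of the
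event $p\leq\alpha$ by a factor of order $\ln(1/\alpha)$, and
Theorem~\ref{thm: level} gives the exact asymptotic constant of the worst
case.

As far as we know these results are new. The closest earlier work takes one of
three routes. The first calibrates $p$-values that are already valid under
optional stopping \citep{shafer2011, balsubramani2020}. The second makes
fixed-sample inequalities uniform in time, starting from bounds on moment
generating functions \citep{howard2021, manole2023}. The third replaces a test
planned for one sample size by its conditional probability of rejection
\citep{koning2025, holmes2026}. In contrast, we keep the ordinary $p$-value at
every sample size, and our corrections do not depend on the distribution.

We state and explain the theorems in Section~\ref{s: results} and prove them
in Section~\ref{s: proofs}. Section~\ref{s: discussion} discusses their scope.

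\section{Main results}
\label{s: results}

\subsection{Calibrated $p$-values upon optional stopping}
\label{s: upper}

Under the null hypothesis~$H_0$, let $(Z_1,X_1), (Z_2,X_2), \dots$ be i.i.d.\
pairs, where $X_i$ is real and the covariate~$Z_i$ takes values in a standard
Borel space. The symbols $P$ and~$E$ refer to~$H_0$. With $S_n =
X_1+\dots+X_n$, the exact one-sided $p$-value after $n$ observations is
\[
  p_n = u_n(S_n), \qquad\text{where}\quad
  u_n(x) = P(S_n\geq x \mid Z_1,\dots,Z_n).
\]
Here $u_n$ is computed from the convolution of the conditional distributions
of the $X_i$ given~$Z_i$, so it is symmetric in the covariates.

If the $Z_i$ are constant, we speak of the case \emph{without covariates}. It
includes the binomial and Poisson tests, the $z$-test, and Fisher's method of
combining studies. Covariates bring in randomization tests. For instance, if
$X_i$ is symmetric about zero and $Z_i=\abs{X_i}$, then $p_n$ is the $p$-value
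of the sign-flip test, which can be computed without knowing the distribution
of~$X_i$.

Stopping times may refer to any filtration $(\F_n)$ such that $(Z_n,X_n)$ is
$\F_n$-measurable and independent of~$\F_{n-1}$. In particular, they may be
randomized.

For $\alpha\in(0,1]$ we consider the calibrator
\[
  f_\alpha(p) = \frac{1}{\ln(e/\alpha)\,\max\{p,\alpha\}}.
\]
This is simply $1/p$, truncated at $1/\alpha$ and normalized to have
integral~1.

\begin{theorem}
  \label{thm: upper}
  Let $\alpha\in(0,1]$, let $1\leq m\leq M$ be integers, and put $\Delta =
  \ln\ln(e/\alpha)\cdot\ln(M/m)$. For every distribution of the i.i.d.\ pairs
  $(Z_i,X_i)$ and every stopping time $\tau$ with $m\leq\tau\leq M$,
  \[
    E f_\alpha(p_\tau) \leq \min\bigl\{ e^{\sqrt{2\Delta}},\; 8+4\Delta
    \bigr\}.
  \]
\end{theorem}

The intuition is as follows. Take an alternative whose likelihood ratio
increases with~$S_n$. Under this alternative, the means of $\ln(1/p_n)$ and of
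$\ln\LR_n$ may both be large, but the first exceeds the second by at most
about its own logarithm. We show that the last observation contributes
\emph{at most} a fraction $1/n$ of the first mean, whereas it contributes
\emph{at least} a fraction $1/n$ of the second. In each step, therefore, the
$p$-value can outrun the likelihood ratio only by an iterated logarithm
divided by~$n$. We apply this to the alternative that is defined by the
optimal stopping problem itself.

\begin{remark}
  Some structure in the test statistic is needed. The fractional parts of sums
  of independent uniform variables on $(0,1)$ are independent. For the
  $p$-values based on them, the optimal value of $Ef_\alpha(p_\tau)$ over
  $m\leq\tau\leq2m$ tends to $1/(\alpha\ln(e/\alpha))$ as $m\to\infty$.
\end{remark}

\subsection{The iterated logarithm is necessary}
\label{s: lower}

One might suspect that the factor $\ln\ln(e/\alpha)$ is an artifact of the
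proof. The next theorem shows that it is not.

\begin{theorem}
  \label{thm: lower}
  There is a constant $c>0$ with the following property. For every
  sufficiently small $\alpha$ there exist an i.i.d.\ sequence of nonnegative
  integer-valued observations without covariates, an integer~$m$, and a
  stopping time $\tau$ with $m\leq\tau\leq2m$, such that
  \[
    E f_\alpha(p_\tau) \geq c\,\ln\ln(e/\alpha).
  \]
\end{theorem}

Together, the two theorems give
\[
  \sup E f_\alpha(p_\tau) \asymp \ln\ln(1/\alpha)
  \qquad\text{as } \alpha\downarrow0,
\]
where the supremum is over all null distributions, all~$m$, and all stopping
times between $m$ and~$2m$. In our example the sum makes rare jumps, whose
sizes form a random linear code. A typical large value can be reached cheaply
in only a few ways, and each of these needs about $\ln\ln(1/\alpha)$ jumps.
The experimenter stops at the moment such a combination is completed, and
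gains a factor for each jump that could have been the last.

\subsection{One likelihood ratio for all sample sizes}
\label{s: LR}

Theorem~\ref{thm: upper} extends to all calibrators that grow no faster
than~$1/p$.

\begin{corollary}
  Let $f$ be a probability density on $(0,1]$ such that $pf(p)$ is
  nondecreasing. In the setting of Theorem~\ref{thm: upper},
  \begin{equation}
    \label{general f}
    E f(p_\tau) \leq 8\bigl(1+f(1)\bigr)
    + 4\ln\frac{M}{m} \int_0^1 f(p)\,\Bigl(1+\ln\ln\frac{e}{p}\Bigr)\,dp.
  \end{equation}
\end{corollary}

For the calibrators $\kappa p^{\kappa-1}$ with $0<\kappa\leq1$, which underlie
the bound $(-ep\ln p)^{-1}$ of \cite{vovk1993} and \cite{sellke2001}, the
integral is at most $1+\ln(1+1/\kappa)$ by Jensen's inequality.

We can also dispense with the limits $m$ and~$M$. This yields a counterpart of
Equation~\eqref{KM}, in the form of an inequality, for every null
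distribution.

\begin{theorem}
  \label{thm: LR}
  Let $\delta\in(0,1]$. In the setting of Section~\ref{s: upper}, put
  \[
    \Lambda_n = \frac{\delta^3}{24} \,
    \frac{1}{p_n\,\bigl(\ln(e/p_n)\,\ln(en)\bigr)^{1+\delta}}.
  \]
  Then $E\Lambda_\tau\leq1$ for every finite stopping time $\tau\geq1$.
  Moreover, there is a hypothesis~$H_1$, depending on $H_0$ and~$\delta$,
  whose likelihood ratio versus~$H_0$ satisfies $\LR_n\geq\Lambda_n$ for
  all~$n$, almost surely.
\end{theorem}

The exponent of $\ln(e/p_n)$ cannot be lowered to~1, not even at a single
sample size, because $1/(p\ln(e/p))$ is not integrable. So optional stopping
leaves the range of permissible exponents unchanged. Note also that
$\Lambda_n$ can be computed from a reported $p$-value and sample size alone.

\subsection{Stopping at a significance threshold}
\label{s: level}

Finally we turn to the experimenter of \cite{kager2024}, who makes $m$
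observations and then continues until the $p$-value is at most~$\alpha$. Write
\[
  \Pi(\alpha;m,M) = P(p_n\leq\alpha \text{ for some $n$ with } m\leq n\leq M).
\]

\begin{theorem}
  \label{thm: level}
  Fix $\lambda>1$. As $\alpha\downarrow0$,
  \[
    \sup \Pi(\alpha;m,\lfloor\lambda m\rfloor)
    = \bigl(1+o(1)\bigr)\,\alpha\ln(1/\alpha)\ln\lambda,
  \]
  where the supremum is over all $m$ and all i.i.d.\ real sequences without
  covariates. The same asymptotic value is obtained for the fair coin by first
  letting $m\to\infty$.
\end{theorem}

The statement about the coin is classical. What is new is that no other
distribution does worse to first order, however skewed, discrete or
heavy-tailed it is, and even if it is chosen in view of $\alpha$ and~$m$.

The coin also shows that Theorem~\ref{thm: upper} cannot be deduced from any
bound on~$\Pi$. Indeed,
\[
  E\max_{m\leq n\leq2m} f_\alpha(p_n)
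  = \frac1{\ln(e/\alpha)} \Bigl( 1 + \int_\alpha^1 \Pi(\beta;m,2m)\,
  \frac{d\beta}{\beta^2} \Bigr),
\]
which for the coin and large~$m$ is of order $\ln(1/\alpha)$. Choosing the
sample size with hindsight can thus gain a logarithm, whereas choosing it by a
stopping rule can gain only an iterated logarithm.

\section{Technical proofs}
\label{s: proofs}

Throughout we write
\[
  L=\ln(1/\alpha), \qquad \ell_n=\ln(1/p_n), \qquad \psi(x)=x\ln x-x+1.
\]
The function $\psi$ is convex, with minimum $\psi(1)=0$.

We use two standard facts about the relative entropy of a distribution~$Q$ of
$N$ observations with respect to a product measure; see \cite{han1978} and
\citet[Chapter~4]{boucheron2013}. First, it is at least the sum of the
relative entropies of the $N$ marginals (superadditivity). Second, suppose
that the factors of the product are identical and $Q$ is exchangeable, and let
$D_k$ be the relative entropy of the first $k$ observations. Then
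\begin{equation}
  \label{Han}
  D_k \leq \frac{k}{N}\,D_N.
\end{equation}
Indeed, $D_k-D_{k-1}$ is the mean relative entropy of one observation given
$k-1$ others, which is nondecreasing in~$k$ by convexity.

In proving upper bounds we may assume that each $u_n$ is a continuous,
strictly decreasing function onto~$(0,1)$, so that $p_n$ is uniformly
distributed given the covariates. We call this the \emph{smooth case}. To
justify the reduction, add independent $N(0,\eta^2)$ variables to the~$X_i$,
enlarge the filtration accordingly, and call the new $p$-values~$p_n^\eta$. An
independent copy of the sum that is strictly smaller than~$S_n$ remains
smaller after the perturbation when $\eta$ is small. Hence
$\limsup_{\eta\downarrow0}p_n^\eta\leq p_n$ almost surely. By Fatou's lemma,
$Ef_\alpha(p_\tau) \leq \liminf Ef_\alpha(p_\tau^\eta)$, and likewise
$\Pi(\alpha;m,M) \leq \liminf \Pi^\eta(\alpha';m,M)$ for every
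$\alpha'>\alpha$.

\subsection{Proofs for Section~\ref{s: upper}}

We work in the smooth case. The following lemma is the heart of the matter. It
was suggested by the concavity of the entropy of a random walk
\citep{kaimanovich1983}. The use of superadditivity for a conditioned sample
goes back to \cite{csiszar1984}.

\begin{lemma}
  \label{lem: key}
  Let $N\geq2$. Suppose that $Q$ has a bounded density with respect to~$P$
  which is a function of $(Z_1,\dots,Z_N,S_N)$, symmetric in the $Z_i$ and
  nondecreasing in~$S_N$. Let $D_k$ be the relative entropy of the first $k$
  pairs under~$Q$ with respect to~$P$. Then
  \[
    E_Q(\ell_N-\ell_{N-1}) - (D_N-D_{N-1}) \leq \frac{\ln E_Q\ell_N}{N}.
  \]
\end{lemma}

\begin{proof}
Let $u^{(i)}$, $p^{(i)}$ and $\ell^{(i)}$ be defined like $u_N$, $p_N$
and~$\ell_N$, but with the $i$th pair left out. For the moment we condition on
the covariates. Fix $\beta\in(0,1)$, let $y$ satisfy $u_N(y)=\beta$, and put
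$w_i = u^{(i)}(y-X_i)/\beta$. Then
\[
  \{p_N\leq\beta\} = \{p^{(i)}\leq\beta w_i\},
\]
and $p^{(i)}$ is uniform and independent of~$X_i$. It follows that $w_i$ is
the density of the distribution of $X_i$ given $p_N\leq\beta$, relative to its
distribution without this condition. In particular $Ew_i=1$, and
\[
  E\bigl[\ell^{(i)};\,p_N\leq\beta\bigr]
  = E\bigl[\beta w_i\,(1-\ln(\beta w_i))\bigr]
  = E[\ell_N;\,p_N\leq\beta] - \beta\,E[w_i\ln w_i].
\]
Conditioning on an event of probability~$\beta$ produces relative entropy
$\ln(1/\beta)$. Superadditivity therefore gives
\[
  \sum_{i=1}^N E\bigl[\ell_N-\ell^{(i)};\,p_N\leq\beta\bigr]
  \leq \beta\ln(1/\beta) = E[\ell_N-1;\,p_N\leq\beta].
\]
This also holds for $\beta=1$, when both sides vanish.

Given the covariates, the density of~$Q$ is a bounded nonincreasing function
of~$p_N$, and hence almost surely a positive mixture of indicators of the
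events $\{p_N\leq\beta\}$. We integrate the last inequality over this mixture
and then over the covariates. Since $Q$ is exchangeable, the result is
\[
  N\,E_Q(\ell_N-\ell_{N-1}) \leq E_Q\ell_N-1.
\]
On the other hand, $N(D_N-D_{N-1})\geq D_N$ by Equation~\eqref{Han}. It
remains to show that $E_Q\ell_N-1-D_N\leq\ln E_Q\ell_N$. For $\kappa>0$, the
variable $\kappa p_N^{\kappa-1}$ is a probability density with respect to~$P$.
Nonnegativity of relative entropy thus gives $D_N\geq\ln\kappa +
(1-\kappa)E_Q\ell_N$, and we take $\kappa=1/E_Q\ell_N$.
\end{proof}

We now prove Theorem~\ref{thm: upper}. Put $R_n=f_\alpha(p_n)$ and $b =
1/(\alpha(1+L))$, so that $ER_n=1$ and $1/(1+L)\leq R_n\leq b$. Define the
Snell envelope by
\[
  U_M=R_M, \qquad C_n = E(U_{n+1}\mid\F_n), \qquad U_n=\max\{R_n,C_n\}
  \qquad (m\leq n<M),
\]
and let $v_n=EU_n\geq1$. Since $U$ is a supermartingale that dominates~$R$, we
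have $ER_\tau\leq v_m$. By backward induction, $R_n\leq U_n\leq b$, and $U_n$
is a function of $(Z_1,\dots,Z_n,S_n)$ which is symmetric in the $Z_i$ and
nondecreasing in~$S_n$.

We keep track of the quantity
\[
  \Psi_n = E\bigl[R_n\,\psi(U_n/R_n)\bigr].
\]
Clearly $\Psi_M=0$, and Jensen's inequality gives
\begin{equation}
  \label{Jensen}
  \psi(v_n)\leq\Psi_n.
\end{equation}
Fix $n<M$, write $v=v_{n+1}$, and let $Q$ have density $U_{n+1}/v$. The first
$n$ pairs then have density $C_n/v$. Because $\psi(\max\{1,r\})\leq\psi(r)$,
we get
\begin{align*}
  \Psi_n &\leq E\bigl[R_n\,\psi(C_n/R_n)\bigr]
  = \psi(v) + v\,(D_n-E_Q\ln R_n), \\
  \Psi_{n+1} &= \psi(v) + v\,(D_{n+1}-E_Q\ln R_{n+1}).
\end{align*}
Now $\ln R_k = \ell_k-(\ell_k-L)_+-\ln(1+L)$ and $E(\ell_k-L)_+=\alpha$. The
density of $Q$ is at most $b/v$, with equality on $\{p_{n+1}\leq\alpha\}$.
Hence
\[
  E_Q(\ell_n-L)_+ \leq \frac{\alpha b}{v} = E_Q(\ell_{n+1}-L)_+ \leq 1.
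\]
This shows both that $E_Q(\ln R_{n+1}-\ln R_n)\leq E_Q(\ell_{n+1}-\ell_n)$ and
that $E_Q\ell_{n+1}\leq1+L$. Lemma~\ref{lem: key} now yields
\begin{equation}
  \label{recursion}
  \Psi_n \leq \Psi_{n+1} + v_{n+1}\,\frac{\ln(1+L)}{n+1}.
\end{equation}

To solve this recursion, put $x_n=\ln(1+L)\sum_{j=n+1}^M 1/j$ and $y(x) =
\psi(e^{\sqrt{2x}})$. Then $y'(x)=e^{\sqrt{2x}}$, so $y$ is convex. We claim
that $\Psi_n\leq y(x_n)$, which is true for $n=M$. If it holds for $n+1$, then
$v_{n+1}\leq y'(x_{n+1})$ by Equation~\eqref{Jensen}, since $\psi$ increases
on $[1,\infty)$. Equation~\eqref{recursion} then gives
\[
  \Psi_n \leq y(x_{n+1}) + y'(x_{n+1})\,(x_n-x_{n+1}) \leq y(x_n).
\]
This proves the claim. As $x_m\leq\Delta$, we conclude that $ER_\tau\leq v_m
\leq e^{\sqrt{2\Delta}}$.

For the linear bound, divide $[m,M]$ into $k=\max\{1,\lceil\Delta/2\rceil\}$
intervals of equal logarithmic length. For each such interval~$I$ that
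contains an integer, apply the bound just proved to $\tau$ truncated to the
range of integers in~$I$. This gives $E[R_\tau;\,\tau\in I]\leq e^2$, and
therefore $ER_\tau\leq e^2(1+\Delta/2) \leq 8+4\Delta$.
Theorem~\ref{thm: upper} follows.

\subsection{Proofs for Section~\ref{s: lower}}

Let $d\geq32$ be a multiple of~16, let $J=2^{d/2}$, and let $K=K_d$ be a prime
between $142J$ and~$284J$. Given a small~$\alpha$, we take the largest $d$ for
which
\begin{equation}
  \label{alpha d}
  \alpha\leq128^{-4dK}.
\end{equation}
Then $L\asymp dJ$ and $\ln L\asymp d$. It therefore suffices to construct an
example in which $E[1/\max\{p_\tau,\alpha\}]$ is at least a constant
times~$d^2J$.

We first work in continuous time. Let $S(t)$ be a compound Poisson process
with the following independent types of jumps. For $i=1,\dots,d$ there are
\emph{small} jumps of size $a_i$ at rate $128^{-a_i}/64$, where the $a_i \in
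\{K+1,\dots,2K\}$ will be chosen later. For $j=2d,\dots,3d-1$ there are
\emph{large} jumps of size $jK$ at rate $128^{-jK}$. Put $u_t(x)=P(S(t)\geq
x)$ and $p(t)=u_t(S(t))$.

The numbers of small jumps of each type form a \emph{configuration} $\omega
\in \{0,1,\dots\}^d$. Write $\abs\omega=\sum\omega_i$ and $s(\omega) =
\sum\omega_ia_i$. For $t\in[1,2]$ define the weights
\[
  W_t(\omega) = \frac{\rho^{\abs\omega}}{\omega_1!\cdots\omega_d!},
  \qquad \rho=\frac{t}{64},
\]
which have finite sum. Let $w_t$ be the $J$th largest weight, counted with
multiplicity, and let
\[
  \Omega_t = \{\omega : w_t\leq W_t(\omega)\leq w_t/\rho\}.
\]
These objects do not depend on the~$a_i$, and $w_t$ is nondecreasing in~$t$.
We drop the subscript~$t$ when no confusion can arise.

\medskip\noindent\emph{Step 1: counting configurations.}
Since $\binom{d}{d/4}\geq4^{d/4}=J$, we have $w\geq\rho^{d/4}$. Consequently,
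$W(\omega)\geq w$ implies $\abs\omega\leq d/4$. Let $v\geq w$. A configuration
of weight larger than $v/\rho$ can be extended by one jump of an unused type
in at least $3d/4$ ways. The result has weight larger than~$v$, and arises in
at most $d/4$ ways. Hence
\begin{equation}
  \label{heavy}
  \#\{\omega : W(\omega)>w\rho^{-r}\} \leq 3^{-r}J, \qquad r=0,1,\dots.
\end{equation}
In particular, $\Omega_t$ has at least $2J/3$ members. The number of all
configurations with $\abs\omega<d/16$ is at most $\binom{17d/16}{d/16} \leq
(17e)^{d/16}\leq2^{3d/8}\leq J/6$. So
\begin{equation}
  \label{shell}
  \sum_{\omega\in\Omega_t}\abs\omega \geq \frac{J}{2}\cdot\frac{d}{16}.
\end{equation}

Call $\omega$ \emph{light} if $W(\omega)\leq w$, and let $T$ be the total
weight of the light configurations. With $e_i$ denoting the $i$th unit vector,
\[
  \frac{d}{16}\,(T-wJ) \leq \sum_{\omega\text{ light}} \abs\omega\,W(\omega)
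  = \sum_{(\omega,i):\ \omega+e_i\text{ light}} (\omega_i+1)\,W(\omega+e_i).
\]
Each term on the right equals $\rho W(\omega)$, so the light $\omega$
contribute at most $\rho dT\leq dT/32$. Each of the other $\omega$, of which
there are fewer than~$J$, contributes at most $(\abs\omega+d)\,w\leq2dw$. It
follows that $T\leq66wJ$. Splitting the configurations at the weights
$w\rho^{-r}$ and~$w$, and using Equation~\eqref{heavy} and $128\rho\geq2$, we
obtain
\begin{equation}
  \label{71}
  \sum_{r\geq0}\sum_{\omega}
  \min\Bigl\{1,\frac{W(\omega)}{128^r\,w}\Bigr\}
  \leq J\sum_{r\geq0}\bigl(3^{-r}+2^{-r}+66\cdot128^{-r}\bigr) \leq 71J.
\end{equation}

\medskip\noindent\emph{Step 2: choosing the jump sizes.}
Call $\omega\in\Omega_t$ \emph{good} at time~$t$ if
\[
  \sum_{r\geq0}\ \sum_{\omega'\neq\omega,\ \abs{\omega'}<4d}
  128^{-r}\,W(\omega')\,
  \one\{s(\omega')\equiv s(\omega)+r \bmod K\} \leq w.
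\]
Choose the $a_i$ independently and uniformly at random. Since $K$ is a prime
larger than~$4d$, each of these congruences has probability~$1/K$. If $\omega$
is not good, then the terms of Equation~\eqref{71} for which the congruence
holds add up to at least~1. By Markov's inequality, each $\omega\in\Omega_t$
is therefore good with probability at least $1-71J/K\geq1/2$. In view of
Equation~\eqref{shell}, we can fix the $a_i$ so that
\begin{equation}
  \label{many good}
  \int_1^2 \sum_{\omega\in\Omega_t\text{ good}} \abs\omega\,\frac{dt}{t}
  \geq \frac{dJ\ln2}{64}.
\end{equation}

Let $\omega$ be good at time~$t$, and let $\pi_t(\omega,j)$ be the probability
that the jumps up to time~$t$ consist of $\omega$ and exactly one large jump,
of size~$jK$. In that case the sum is $x=s(\omega)+jK<\frac72dK$. The total
jump rate is at most $2d\cdot128^{-K}$, so
\[
  \pi_t(\omega,j) \geq \tfrac12\,128^{-x}\,W(\omega).
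\]
We compare this with $u_t(x)$. If $S(t)=x+r<4dK$, then the small jumps form a
configuration~$\omega'$ with $\abs{\omega'}<4d$ and $s(\omega')\equiv
s(\omega)+r \bmod K$. There is at most one large jump, and it is determined by
$\omega'$ and~$r$. The probability of this outcome is at most
$2\cdot128^{-x-r}W(\omega')$. Treating $\omega'=\omega$ separately, we find
\[
  P(x\leq S(t)<4dK) \leq 2\cdot128^{-x}\,\bigl(w+2W(\omega)\bigr).
\]
Furthermore, $E\,128^{S(t)}\leq e^{3d}$ and $w\geq64^{-d/4}$, so that
\[
  P(S(t)\geq4dK) \leq e^{3d}\,128^{-4dK} \leq 128^{-x}\,w.
\]
By Equation~\eqref{alpha d}, the right-hand side also bounds~$\alpha$. Since
$w\leq W(\omega)$, we conclude that
\begin{equation}
  \label{ratio}
  \max\{u_t(x),\alpha\} \leq 7\cdot128^{-x}\,W(\omega)
  \leq 14\,\pi_t(\omega,j).
\end{equation}

\medskip\noindent\emph{Step 3: the stopping rule.}
Call $t\in[1,2]$ \emph{eligible} if a small jump occurs at time~$t$ and the
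resulting configuration lies in~$\Omega_t$. At each eligible time we stop with
probability $1/10$, independently of everything else. Let $\sigma$ be the time
at which we stop, with $\sigma=2$ if this never happens.

Condition on a small jump at time~$t$ which results in a configuration
$\omega\in\Omega_t$ with $\abs\omega=k$, and also on the large jumps. The
earlier small jumps occur at the order statistics $t_1>\dots>t_{k-1}$ of
independent uniform points in~$(0,t)$. Thus $\ln(t/t_r) = \sum_{i\leq r}
\zeta_i/(k-i)$, where the $\zeta_i$ are independent standard exponential
variables. Removing a jump multiplies $W_t$ by at least~32, so the
configuration $\omega^{(r)}$ reached at time~$t_r$ satisfies
\[
  W_{t_r}(\omega^{(r)}) \geq (t_r/t)^{k-r}\,32^r\,w_t
  \geq e^{-(\zeta_1+\dots+\zeta_r)}\,32^r\,w_t.
\]
If $t_r$ is eligible, the left-hand side is at most $64w_{t_r}\leq64w_t$.
Since $Ee^{\zeta_i/2}=2$, this has probability at most $8\,(2/\sqrt{32})^r$.
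These bounds sum to less than~5. Hence the conditional probability that we
have not stopped before time~$t$ is at least $1/2$, and the conditional
probability that we stop at time~$t$ is at least~$1/20$.

Small jumps into the state $(\omega,j)$ occur with intensity
$\pi_t(\omega,j)\,\abs\omega\,dt/t$. Summing over the $d$ values of~$j$ and
using Equations \eqref{many good} and~\eqref{ratio}, we arrive at
\[
  E\,\frac{1}{\max\{p(\sigma),\alpha\}}
  \geq \frac{d}{20\cdot14}\cdot\frac{dJ\ln2}{64}.
\]

Finally, take $X_n=S(n/m)-S((n-1)/m)$ and $\tau=\lceil m\sigma\rceil$, and let
$\F_n$ contain everything that has happened up to time~$n/m$. The path of $S$
is constant immediately to the right of~$\sigma$, and $u_t(x)$ is continuous
in~$t$. So $p_\tau\to p(\sigma)$ almost surely as $m\to\infty$, and
Theorem~\ref{thm: lower} follows by bounded convergence. The auxiliary
randomness is not essential, since the optimal rule $\inf\{n\geq m :
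U_n=R_n\}$ uses only the sums and does at least as well.

\subsection{Proofs for Section~\ref{s: LR}}

Let $f$ be as in the corollary. Integrability forces $pf(p)\to0$ as
$p\downarrow0$. After increasing $f$ at countably many points of $(0,1)$, we
can write $pf(p)=\nu((0,p])$ for a measure $\nu$ on $(0,1]$ of total
mass~$f(1)$. Then
\[
  f(p) \leq \int \ln(e/\alpha)\,f_\alpha(p)\,\nu(d\alpha).
\]
By Fubini's theorem,
\begin{align*}
  \int \ln\frac{e}{\alpha}\,\nu(d\alpha) &= f(1)+\int_0^1 f(p)\,dp, \\
  \int \ln\frac{e}{\alpha}\,\ln\ln\frac{e}{\alpha}\,\nu(d\alpha)
  &= \int_0^1 f(p)\,\Bigl(1+\ln\ln\frac{e}{p}\Bigr)\,dp.
\end{align*}
Integrating the linear bound of Theorem~\ref{thm: upper} therefore gives
Equation~\eqref{general f}.

For Theorem~\ref{thm: LR} we take $f(p)=\delta\,p^{-1}(\ln(e/p))^{-1-\delta}$.
Then $f(1)=\delta$, and the integral in Equation~\eqref{general f} equals
$1+1/\delta$. Let $c_n=(\ln(en))^{-1-\delta}$, so that $c_1=1$ and
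\[
  \sum_{M\geq1}(c_M-c_{M+1})\ln M = \sum_{n\geq2}c_n\ln\frac{n}{n-1}
  \leq \int_1^\infty \frac{dt}{t\,(\ln(et))^{1+\delta}} = \frac1\delta.
\]
Since $c_\tau=\sum_{M\geq\tau}(c_M-c_{M+1})$, Equation~\eqref{general f} with
$m=1$ gives
\begin{align*}
  E\bigl[c_\tau f(p_\tau)\bigr]
  &\leq \sum_{M\geq1}(c_M-c_{M+1})\,Ef(p_{\tau\wedge M}) \\
  &\leq 8(1+\delta)+\frac4\delta\Bigl(1+\frac1\delta\Bigr)
  \leq \frac{24}{\delta^2}.
\end{align*}
This says that $E\Lambda_\tau\leq1$.

The rest is standard \citep{ramdas2020}. In the filtration generated by the
observations, the Snell envelope of $(\Lambda_n)$ is a nonnegative
supermartingale with mean at most~1. It is dominated by the martingale in its
Doob decomposition. After adding a nonnegative constant we obtain a martingale
$\LR_n\geq\Lambda_n$ with mean~1. These densities are consistent, so by
Kolmogorov's extension theorem they define a hypothesis~$H_1$.

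\subsection{Proofs for Section~\ref{s: level}}

We begin with the coin. Let $z$ be the upper $\alpha$-quantile of the standard
normal distribution, $\varphi$ its density, and $B$ a standard Brownian
motion. By the central limit theorem and Donsker's theorem,
$\Pi(\alpha;m,\lfloor\lambda m\rfloor)$ tends to $P(\max_{1\leq t\leq\lambda}
B_t/\sqrt t>z)$ as $m\to\infty$. The process $e^{-s/2}B_{e^s}$ is stationary
Gaussian with correlation $e^{-\abs{s}/2}$. By the theorem of
\cite{pickands1969}, the limiting probability is asymptotic to
$\frac12z\varphi(z)\ln\lambda \sim \alpha L\ln\lambda$ as $\alpha\downarrow0$.

For the upper bound we work in the smooth case without covariates. Let $1\leq
k<N$ and $\beta\in(0,1)$, let $u_N(y)=\beta$, and put $w(r) =
u_{N-k}(y-r)/\beta$. Then $w(S_k)$ is the density of the first $k$
observations given $p_N\leq\beta$. By Equation~\eqref{Han},
\begin{equation}
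  \label{block}
  Ew(S_k)=1, \qquad E\psi(w(S_k)) \leq \frac{k}{N}\ln\frac1\beta.
\end{equation}
The first lemma says that a small $p$-value persists for a while.

\begin{lemma}
  \label{lem: persist}
  Let $j\leq N$ and $\eps\in(0,1)$. On the event $\{p_j\leq(1-\eps)\beta\}$,
  \[
    P(p_N>\beta\mid\F_j) \leq \frac{2}{\eps^2}\,\frac{N-j}{N}\ln\frac1\beta.
  \]
\end{lemma}

\begin{proof}
We may assume $k=N-j\geq1$. If $S_j+r<y$, then $w(r)\leq p_j/\beta\leq1-\eps$,
and hence $\psi(w(r))\geq\eps^2/2$. Now apply Markov's inequality and
Equation~\eqref{block}.
\end{proof}

The second lemma says that, apart from very large moves, $1/p_n$ is nearly a
supermartingale.

\begin{lemma}
  \label{lem: super}
  Fix $a>1$. There are numbers $\xi_n\geq0$, depending only on $n$ and~$a$,
  such that $\xi_n\to0$ and
  $E(\min\{p_n/p_{n+1},e^a\}\mid\F_n) \leq 1+\xi_n$.
\end{lemma}

\begin{proof}
Let $\gamma=n^{-1/3}$ and $d=\lceil n^{2/3}\rceil$. The intervals $I_i = \{x :
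e^{-\gamma(i+1)}<u_1(x)\leq e^{-\gamma i}\}$, $i=0,\dots,d$, are ordered from
left to right, and their probabilities $\mu_i=P(X_1\in I_i)$ satisfy
$\mu_{i-1}=e^\gamma\mu_i$. Let $N_{i,n}$ be the number of the first $n$
observations that lie in~$I_i$. Fix a real number~$x$, and put $k_i =
E(N_{i,n}\mid S_n\geq x)$. For $r\in I_{i-1}$ we have, with $0/0=0$,
\[
  \one\{S_{n+1}\geq x+r\} \geq \sum_{l=1}^{n+1}
  \frac{\one\{X_l\in I_i,\ S_{n+1}-X_l\geq x\}}{N_{i,n+1}}.
\]
Taking expectations and using symmetry and Jensen's inequality, we get
\[
  u_{n+1}(x+r) \geq (n+1)\,\mu_i\,E\Bigl[\frac{1}{N_{i,n}+1};\,S_n\geq x\Bigr]
  \geq \frac{(n+1)\,\mu_i\,u_n(x)}{k_i+1}.
\]
The new observation falls outside $I_0\cup\dots\cup I_{d-1}$ with probability
$e^{-\gamma d}$. So when $S_n=x$, the conditional expectation in the lemma is
at most
\[
  \sum_{i=1}^d \mu_{i-1}\,\frac{k_i+1}{(n+1)\,\mu_i} + e^{a-\gamma d}
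  \leq e^\gamma\,\frac{n+d}{n+1} + e^{a-\gamma d},
\]
and this tends to~1.
\end{proof}

The third lemma is modeled on Doob's $L\log L$ inequality.

\begin{lemma}
  \label{lem: Doob}
  If $a>1$ and $\alpha\leq e^{-a}$, then
  \[
    (a-1)\,\Pi(\alpha;m,M) \leq (a+1)\,\alpha L\ln\frac{M}{m}
    + \frac{\alpha a^2}{2}\Bigl(1+\sum_{n=m}^{M-1}\xi_n\Bigr).
  \]
\end{lemma}

\begin{proof}
Let $Y_n=\min\{1,\alpha/p_n\}$, $g(y)=(a+\ln y)_+$ and $G(y)=\int_0^y g$. The
function $G$ is convex with $G(1)\geq a-1$. The $Y_n$ are identically
distributed, and direct integration gives
\[
  EG(Y_n) = E[Y_n\,g(Y_n);\,Y_n<1] = \alpha a^2/2.
\]
Write $G(Y_{n+1})-G(Y_n)=g(Y_n)(Y_{n+1}-Y_n)+A_n$, where $A_n\geq0$ by
convexity. If $e^{-a}<Y_n<1$, then $Y_{n+1}\leq Y_n\min\{p_n/p_{n+1},e^a\}$.
Lemma~\ref{lem: super} thus shows that on $\{Y_n<1\}$, the conditional mean of
$g(Y_n)(Y_{n+1}-Y_n)$ is at most $\xi_nY_n\,g(Y_n)$. Summing up to the first
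time $n\geq m$ at which $Y_n=1$, or up to~$M$, we obtain
\begin{equation}
  \label{telescope}
  (a-1)\,\Pi(\alpha;m,M) \leq
  \frac{\alpha a^2}{2}\Bigl(1+\sum_{n=m}^{M-1}\xi_n\Bigr)
  + \sum_{n=m}^{M-1}EA_n.
\end{equation}

Since $Y_n$ and $Y_{n+1}$ have the same distribution,
\[
  EA_n = E\bigl[Y_{n+1}\,(g(Y_{n+1})-g(Y_n))\bigr] = \int_0^1 V(z)\,dz,
\]
where $V(z)=E[g(Y_{n+1})-g(Y_n);\,Y_{n+1}\geq z]$. For $z\leq\alpha$ we have
$V(z)=0$. For $z>\alpha$, put $\beta=\alpha/z$ and $W=w(X_{n+1})$, with $w$ as
in Equation~\eqref{block} for $k=1$ and $N=n+1$. Then $\{Y_{n+1}\geq z\} =
\{p_{n+1}\leq\beta\} = \{p_n\leq\beta W\}$, so that
\[
  V(z)=\Gamma(\beta)-E\,\Gamma(\beta W), \qquad\text{where}\quad
  \Gamma(s)=\int_0^s g(\min\{1,\alpha/p\})\,dp.
\]
With $\beta_0=\alpha e^a$, we have $-\Gamma''(s)=1/s$ on $(\alpha,\beta_0)$,
and $\Gamma''=0$ outside $[\alpha,\beta_0]$. Since $EW=1$, Taylor's formula
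gives
\[
  V(z) = E\int_\beta^{\beta W} \frac{\beta W-s}{s}\,
  \one\{\alpha<s<\beta_0\}\,ds.
\]
Omitting the indicator bounds the integral by $\beta\psi(W)$. If $\beta >
\beta_0$, the integral vanishes unless $\beta W<\beta_0$, and in that case it
is at most $\beta_0\psi(\beta W/\beta_0)\leq\beta_0\psi(W)$. By
Equation~\eqref{block},
\[
  V(z) \leq \min\{\beta,\beta_0\}\,\frac{L}{n+1}
  = \frac{\alpha L}{(n+1)\max\{z,e^{-a}\}}.
\]
Hence $EA_n\leq(a+1)\,\alpha L/(n+1)$, which we insert in
Equation~\eqref{telescope}.
\end{proof}

We can now finish the proof of Theorem~\ref{thm: level}. Let $M =
\lfloor\lambda m\rfloor$. If $M\leq L$, the union bound gives $\Pi(\alpha;m,M)
\leq \alpha(1+M-m)\leq\alpha(1+L\ln\lambda)$. So suppose $M>L$. Fix $a>1$ and
$\eps\in(0,\frac12)$, and put
\[
  h=\max\{1,\lfloor\eps^3m/L\rfloor\}, \quad m'=\lceil m/h\rceil, \quad
  M'=\lceil M/h\rceil, \quad \beta=\frac{\alpha}{1-\eps}.
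\]
If $j$ is the first time in $[m,M]$ with $p_j\leq\alpha$, then $N=h\lceil
j/h\rceil$ satisfies $(N-j)/N\leq\eps^3/L$. Lemma~\ref{lem: persist} gives
\[
  (1-2\eps)\,\Pi(\alpha;m,M)
  \leq P(p_{hn}\leq\beta \text{ for some $n$ with } m'\leq n\leq M').
\]
The $p_{hn}$ are the $p$-values of the i.i.d.\ sequence of sums over blocks of
length~$h$, so Lemma~\ref{lem: Doob} applies to the right-hand side when
$\alpha$ is small. We have
\[
  L/\lambda\leq m'\leq M'\leq 2\lambda L/\eps^3+1, \qquad
  M'/m'\leq\lambda+\eps^3/L.
\]
The sum of the $\xi_n$ over this range is therefore $o(L)$, uniformly in $m$
and in the distribution. We conclude that
\[
  \limsup_{\alpha\downarrow0}\,
  \frac{\sup\Pi(\alpha;m,\lfloor\lambda m\rfloor)}{\alpha L\ln\lambda}
  \leq \frac{a+1}{(a-1)(1-\eps)(1-2\eps)}.
\]
Letting $a\to\infty$ and $\eps\downarrow0$ completes the proof.

\section{Discussion and conclusion}
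\label{s: discussion}

How much a $p$-value suffers from optional stopping depends on how it is read.
Read as an error probability, it can be off by a factor of about $\ln(1/p)$
per unit of $\ln(M/m)$, and the coin studied by \cite{kager2024} already shows
the worst behavior that an i.i.d.\ sum can have. Read as a likelihood ratio,
it must be discounted by a factor of about $\ln(1/p)$ even at a fixed sample
size. One might expect these two losses to multiply. Our main theorem shows
that they do not: after calibration, the further loss is only an iterated
logarithm.

Our results have their limits. The constants in Theorems \ref{thm: upper}
and~\ref{thm: LR} are not small, so a researcher who has a specific
alternative in mind should compute its likelihood ratio. The alternative in
Theorem~\ref{thm: LR} is a mathematical construction and need not be
scientifically plausible. The distribution in Theorem~\ref{thm: lower} depends
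on~$\alpha$ and is deliberately irregular.

We have also used the additive form of the statistic in an essential way. Our
proofs do not cover Student's $t$-test, or two-sample permutation tests such
as Fisher's exact test. It would be interesting to know whether
Theorem~\ref{thm: upper} holds for all permutation tests with an additive
statistic.

\end{document}
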